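\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An asymptotically optimal Gaussian method for fractional powers of preconditioned operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of $\cL^{-\alpha}v$, $0<\alpha<1$, for a regularly accretive operator $\cL$ with real part at least the identity and numerical range in a sector of semiangle $\beta\pi$, $0<\beta<1/2$. Functions of the real part are regarded as free, and each application of $\cL$ is counted. For fixed $\alpha,\beta$ and $\eps\to0$, we prove that the worst-case number of applications needed to reach the accuracy $\eps\|v\|$ is asymptotic to
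\[
\frac{\ln^3(1/\eps)}{12\pi^2\alpha(1-\beta)\ln\cot(\beta\pi/2)}.
\]
The lower bound holds for all adaptive randomized algorithms, with no restriction on the dimension. The upper bound is attained by a new deterministic method, in which shifted systems at rational Gauss-Chebyshev nodes are coupled and refined together. We also find the leading constant for self-adjoint operators with a spectrally equivalent preconditioner, and for bounded operators when the bound on the spectrum grows faster than every power of $\ln(1/\eps)$.
\end{abstract}

\section{Introduction}

Throughout the paper $\cH$ is a complex Hilbert space with identity $\cI$, and $F(\cdot)$ denotes the numerical range. Our subject is the computation of $\cL^{-\alpha}v$, $0<\alpha<1$, $\|v\|=1$, for operators of the form
\begin{equation}\label{form}
\cL=\cP^{1/2}(\cI+\gamma\,\cC)\cP^{1/2},
\end{equation}
where $\cP\ge\cI$ is self-adjoint, possibly unbounded, and $\cC$ is a self-adjoint contraction. We treat two cases.
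\begin{itemize}
\item[(A)] $\gamma=i\eta$, $\eta>0$. These are the regularly accretive operators with real part $\cP$ that satisfy $|\Im\langle\cL u,u\rangle|\le\eta\,\Re\langle\cL u,u\rangle$ (see \cite{Kato} and \cite[Th. VI.3.2]{KatoBook}). We set $\beta=\arctan(\eta)/\pi$ and $g=\operatorname{arsinh}(1/\eta)=\ln\cot(\beta\pi/2)$.
\item[(S)] $\gamma=\eta$, $0<\eta<1$. These are the self-adjoint operators such that $(1-\eta)\cP\le\cL\le(1+\eta)\cP$ as forms. We set $\beta=0$ and $g=\operatorname{arcosh}(1/\eta)$.
\end{itemize}
In both cases, with $\theta=\beta\pi$ and $a=1-\Re\gamma>0$, the set $F(\cL)$ lies in the half-plane $\Re z\ge a$ and in the closed sector $\Sigma=\{z:|\arg z|\le\theta\}$. The fractional power is given by (see \cite{Bala})
\begin{equation}\label{bala}
\cL^{-\alpha}=c_\alpha\int_0^\infty s^{-\alpha}(\cL+s)^{-1}ds,\qquad c_\alpha=\frac{\sin(\alpha\pi)}{\pi}.
\end{equation}

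Denich and Novati \cite{DN} approximate (\ref{bala}) for $\alpha=1/2$ by splitting the integral into two parts and applying a Gaussian rule to each. They estimate the error through the numerical range, for unbounded and for bounded operators. Other rational methods can be found in \cite{AN,BLP,HHT,HLMMV}. The best rate on the half-line is due to Stahl \cite{Stahl}, and root-exponential rates on sectors are obtained in \cite{HHuT,XXYZ}. These estimates are expressed in terms of the number of shifted systems. In large problems, however, each system is solved by a preconditioned iteration. With the preconditioner $\cP+s$ (cf. \cite{Widlund}), the Chebyshev iteration reduces the error by a factor $e^{-g}$ for each application of $\cL$. Sharing this work between the shifts is a known difficulty, since preconditioning destroys the shift invariance of Krylov spaces \cite{Jeg}. We refer to \cite{FRST,RH} for recent approaches and to \cite{survey} for a survey. The optimal number of applications of $\cL$ is studied for linear systems in \cite{NY,DEM}, and the second of these works also gives lower bounds for matrix functions without a preconditioner. We know of no published determination of this number for preconditioned fractional powers.

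To state the problem, we assume that an algorithm knows $\alpha,\gamma,\eps,\cP$ and $v$, and has access to $\cC$ only through \emph{queries} $x\mapsto\cC x$. Since $\cP$ is known, a query is equivalent to one application of $\cL$, or of $\cL^*$. Every other operation is free, and the algorithm may be adaptive, nonlinear and randomized (we only require measurability). For $1\le\kappa\le\infty$, let $N(\eps,\kappa)$ be the least $n$ with the following property: for every finite dimensional $\cH$, every $\cP$ with spectrum in $[1,\kappa]$ and every unit vector $v$, some algorithm with at most $n$ queries returns, for each $\cC$ and with probability at least $1/2$, a vector $u$ such that $\|u-\cL^{-\alpha}v\|\le\eps$. Define
\begin{equation}\label{J}
T=\ln\frac1\eps,\qquad \ell=\min\left\{\ln\kappa,\frac T\alpha\right\},\qquad J=\int_0^\ell(T-\alpha x)^2dx,
\end{equation}
and note that $T^2\ell/3\le J\le T^2\ell$.

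\begin{theorem}\label{main}
Fix $0<\alpha<1$, and $\gamma$ as in {\rm(A)} or {\rm(S)}. Let $\eps\to0$, and let $\kappa=\kappa(\eps)\le\infty$ satisfy $\ln\kappa/\ln T\to\infty$. Then
\begin{equation}\label{law}
N(\eps,\kappa)=(1+o(1))\,\frac{J}{4\pi^2(1-\beta)\,g}.
\end{equation}
The upper bound is attained by a deterministic linear method. This method works in every Hilbert space and, for $\kappa=\infty$, for unbounded $\cP$.
\end{theorem}

For $\kappa\ge\eps^{-1/\alpha}$, and in particular for $\kappa=\infty$, the theorem gives
\[
N(\eps,\kappa)\sim\frac{\ln^3(1/\eps)}{12\pi^2\alpha(1-\beta)g},
\]
whereas $\cL^{-1}v$ can be computed with about $\ln(1/\eps)/g$ queries. For $\ln T\ll\ln\kappa\ll T$ it gives $N\sim T^2\ln\kappa/(4\pi^2(1-\beta)g)$.

The constant in (\ref{law}) is smaller than the usual approach suggests. The tapered rules of \cite{HHuT,XXYZ} use about $(T-\alpha x)/(2\pi^2(1-\beta))$ nodes per unit of $x=\ln s$. If each system is solved separately, the a priori estimate asks for about $(T-\alpha x)/g$ iterations at $x$, and the total is twice (\ref{law}). We gain the factor $2$ by replacing the independent systems with a chain of coupled ones. Both the $k$-th unknown of the chain and its weight in the result decay geometrically in $k$, so that later unknowns are needed to low relative accuracy only. A suitable order of the updates converts this into a saving of iterations. The lower bound shows that no further saving is possible at leading order.

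Several ingredients are classical. We use the nodes of rational Gauss-Chebyshev rules \cite{VBG}, and the double decay just mentioned is the mechanism behind the rates for Markov functions in \cite{Gonchar,BR}. Inner iterations of varying accuracy are familiar from \cite{SS}. The first step of the lower bound adapts the rotation argument of \cite{Chewi,BN,DEM} to a known preconditioner, and the description of a linear method by products of matrices indexed by words is in the spirit of \cite{Nisan}.

In Section \ref{S2} we split the integral and define the nodes. Section \ref{S3} contains two scalar estimates. In Section \ref{S4} we describe the method for operators and prove the upper bound in Theorem \ref{main}. The lower bound is proved in Section \ref{S5}, apart from a determinant estimate that is given in the Appendix.

\section{The Gauss-Chebyshev approach}\label{S2}

The method has three parameters $\Delta$, $h$ and $p$, which are fixed before $\eps\to0$. In Sections \ref{S2}--\ref{S4} the constants denoted by $c$ or implied by $\cO$ may depend on them and on $\alpha,\gamma$, but not on $\eps,\kappa,\cP,\cC$. We write $\Ch_k$ for the Chebyshev polynomial of the first kind.

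\subsection{Splitting of the integral}

Let $\Delta\ge7$, $R=\Delta^2/2+\Delta$, $\Lambda=\sqrt{2T}/\Delta$, and
\[
E(x)=\frac1{\sqrt\pi}\int_{-\infty}^{\Lambda x}e^{-t^2}dt,\qquad \chi(x)=E(x+\Delta^2/2)-E(x-\Delta^2/2).
\]
On the real axis $0<\chi<1$, and $E(-x)=1-E(x)\le\eps^2$ for $x\ge\Delta$. Since $\chi$ is the integral of a Gaussian over a segment, we have
\begin{equation}\label{chi}
\chi(x)\le\eps^2\quad(|x|\ge R),\qquad |\chi(x+it)|\le e^{\Lambda^2t^2}\chi(x)\quad(x,t\in\mathbb R).
\end{equation}
Set $s_-=a/4$ and $s_+=e^\ell\max\{4(1+\eta),(4/\alpha)^{1/\alpha}\}$. Cover $[\ln s_--\Delta,\ln s_++\Delta]$, starting from its left endpoint, with the least number of consecutive intervals of length $\Delta^2$. There are $\cO(\ell)$ of them, and we call their midpoints $x_j$. By telescoping,
\[
1=\chi_-(x)+\sum_j\chi(x-x_j)+\chi_+(x),
\]
where $0\le\chi_\pm\le1$, $\chi_-(x)\le\eps^2$ for $x\ge\ln s_-$, and $\chi_+(x)\le\eps^2$ for $x\le\ln s_+$. Using $\|(\cL+s)^{-1}\|\le(a+s)^{-1}$ in (\ref{bala}), and rescaling each part, we obtain
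\begin{equation}\label{split}
\cL^{-\alpha}=c_\alpha\Big(I_-+\sum_je^{-\alpha x_j}I(e^{-x_j}\cL)+I_+\Big)+\cO(T\eps^2).
\end{equation}
Here
\begin{equation}\label{panel}
I(\cL)=\int_{e^{-R}}^{e^R}\chi(\ln s)\,s^{-\alpha}(\cL+s)^{-1}ds,
\end{equation}
and $I_-$, $I_+$ are the integrals of $\chi_-(\ln s)s^{-\alpha}(\cL+s)^{-1}$ over $(0,s_-)$ and of $\chi_+(\ln s)s^{-\alpha}(\cL+s)^{-1}$ over $(s_+,\infty)$. The main task is to compute $I(\cL)v$. For this we shall only use that $\cP$ is positive, so that the results apply to all the operators $e^{-x_j}\cL$.

\subsection{The nodes}

The function
\[
y(\lambda)=\left(\frac{\lambda+e^{-R}}{\lambda+e^R}\right)^{1/2}
\]
maps the complement of the segment $\Gamma=[-e^R,-e^{-R}]$ in the Riemann sphere conformally onto the right half-plane. For $0<h<1$ define
\begin{equation}\label{W}
W(\lambda)=\prod_{-\Delta\le jh\le R+\Delta}\frac{y(\lambda)-e^{-jh}}{y(\lambda)+e^{-jh}},\qquad B=\frac12\left(W+\frac1W\right),
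\end{equation}
where $j$ runs over the integers, and let $m$ be the number of factors. Then $|W|<1$ off $\Gamma$, and the two boundary values of $W$ on $\Gamma$ are unimodular and reciprocal. Since $y\mapsto-y$ changes $W$ into $1/W$, the function $B$ is rational of degree $m$ in $\lambda$. It maps $\Gamma$ into $[-1,1]$, and it has a pole at infinity because of the factor with $j=0$.

For an integer $p\ge1$, let $z_i=\cos\vartheta_i$, $\vartheta_i=(2i-1)\pi/(2p)$, $i=1,\dots,p$, be the zeros of $\Ch_p$. A Blaschke product of degree $m$ takes each unimodular value $m$ times, and $W=\pm1$ at the endpoints of $\Gamma$. Hence $B=z_i$ has $m$ distinct roots $-\sigma_{il}$ in the interior of $\Gamma$, and
\begin{equation}\label{pf}
\frac1{2(B(\lambda)-z_i)}=\sum_{l=1}^m\frac{\omega_{il}}{\lambda+\sigma_{il}},\qquad |\omega_{il}|\le pe^R.
\end{equation}
To check the bound, observe that $y$ is imaginary on $\Gamma$, so that
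\[
\left|\frac{d\ln W}{dy}\right|=\sum_j\frac{2e^{-jh}}{e^{-2jh}+|y|^2}\ge\frac2{1+|y|^2},\qquad
\left|\frac{dy}{d\lambda}\right|=\frac{(1+|y|^2)^2}{2|y|(e^R-e^{-R})}.
\]
Therefore $|B'(-\sigma_{il})|\ge2e^{-R}\sin\vartheta_i\ge2e^{-R}/p$.

The $pm$ points $-\sigma_{il}$ are the zeros of $G=\Ch_p(B)=(W^p+W^{-p})/2$, that is, the nodes of a rational Gauss-Chebyshev rule on $\Gamma$. Subtracting the partial fraction expansions of $1/G$ at $-s$ and at $\lambda$ gives
\begin{equation}\label{interp}
\frac1{\lambda+s}\left(1-\frac{G(-s)}{G(\lambda)}\right)=\sum_{i,l}\frac{b_{il}(s)}{\lambda+\sigma_{il}},\qquad
b_{il}(s)=\frac{G(-s)}{G'(-\sigma_{il})(\sigma_{il}-s)}.
\end{equation}
The weights of the method are the moments
\begin{equation}\label{mom}
\mu_{kil}=\int_{e^{-R}}^{e^R}\chi(\ln s)\,s^{-\alpha}b_{il}(s)\,\Ch_k(G(-s))\,ds,\qquad k\ge0.
\end{equation}

\section{Scalar error analysis}\label{S3}

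For $|\varphi|\le\pi$ let $H_\varphi(x)=\ln|1-e^{-|x|+i\varphi}|$. Expanding the logarithm, we find
\begin{equation}\label{kernel}
\widehat H(\varphi):=\int_{\mathbb R}H_\varphi(x)\,dx=-2\sum_{k\ge1}\frac{\cos k\varphi}{k^2}=-\frac{\pi^2}3+\pi|\varphi|-\frac{\varphi^2}2.
\end{equation}

\begin{proposition}\label{P1}
It holds $|W|\le\rho$ on $\Sigma$, where $\rho=\rho(\Delta,h)$ satisfies $\rho\to0$ as $h\to0$, and
\begin{equation}\label{rate}
\lim_{\Delta\to\infty}\ \lim_{h\to0}\ \frac{m}{\Delta^2\ln(1/\rho)}=\frac1{\pi^2(1-\beta)}.
\end{equation}
\end{proposition}

\begin{proof}
For $\lambda\in\Sigma$ we have $e^{-R}\le|y|\le1$ and $|\arg y|\le\theta/2$. The $j$-th factor in (\ref{W}) has modulus $|\tanh((\ln y+jh)/2)|$. Moreover
\[
\left|\tanh\frac{x+i\varphi}2\right|^2=\frac{\cosh x-\cos\varphi}{\cosh x+\cos\varphi}
\]
increases with $|x|$ and with $|\varphi|\le\pi/2$. Put $\Psi(x)=-\ln|\tanh(x/2+i\theta/4)|$, which is positive, even, and decreasing for $x>0$. The numbers $\ln|y|+jh$ include all the points in $[-\Delta,\Delta]$ of a progression of step $h$. Consequently
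\[
-\ln|W|\ge\frac2h\int_h^\Delta\Psi(x)\,dx=:\ln\frac1\rho .
\]
Now $mh\to R+2\Delta$ as $h\to0$, and $(R+2\Delta)/\Delta^2\to1/2$ as $\Delta\to\infty$. Since $\Psi=H_{\pi-\theta/2}-H_{\theta/2}$, formula (\ref{kernel}) gives $\int_{\mathbb R}\Psi=\pi(\pi-\theta)/2$, and (\ref{rate}) follows.
\end{proof}

The next result shows that the moments decay at the same rate as the powers of $W$.

\begin{proposition}\label{P2}
For all $k,i,l$ it holds $|\mu_{kil}|\le c\,e^{\pi^2\Lambda^2}(\rho^{pk}+\eps^2)$.
\end{proposition}

\begin{proof}
The case $k=0$ is clear. For $k\ge1$ write $\Ch_k(G(-s))=(W_+^{pk}+W_-^{pk})/2$, where $W_\pm$ are the limits of $W(-s)$ from $\pm\Im s>0$. The function $b_{il}(s)W(-s)^p$ is analytic and bounded off $[e^{-R},e^R]$, because the zeros of $W^p$ cancel the poles of $G$. In the term containing $W_\pm$, deform the path into the segment $\arg s=\pm(\pi-\theta)$, $e^{-R}\le|s|\le e^R$, together with the two circular arcs that join it to the real axis. On the segment $-s\in\Sigma$, so that the integrand is $\cO(e^{\pi^2\Lambda^2}\rho^{p(k-1)})$ by (\ref{chi}) and Proposition \ref{P1}. On the arcs $|W|\le1$, and the integrand is $\cO(e^{\pi^2\Lambda^2}\eps^2)$ by (\ref{chi}).
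\end{proof}

\section{Estimates for operators}\label{S4}

We use the following result of \cite{CD}: if $\cL$ is m-sectorial with $F(\cL)\subseteq\Sigma$, and $r$ is a rational function bounded on $\Sigma$, then
\[
\|r(\cL)\|\le(2+2/\sqrt3)\sup_\Sigma|r|.
\]
Take $h$ so small that $q:=32\rho<1$. Since $2(B-z_i)=(1-e^{i\vartheta_i}W)(1-e^{-i\vartheta_i}W)/W$, the function (\ref{pf}) is bounded on $\Sigma$ by $\rho/(1-\rho)^2\le2\rho$. Therefore
\begin{equation}\label{Phi}
\Phi_i:=\sum_l\omega_{il}(\cL+\sigma_{il})^{-1}\quad\text{satisfies}\quad\|\Phi_i\|\le q/4 .
\end{equation}
The operator $\cA=\Phi_p\cdots\Phi_1$ is the function $1/(2G)$ evaluated at $\cL$.

Let $n_{jk}\le2^j$ be the number of walks on $\mathbb Z$ from $0$ to $k$ with $j$ steps $\pm1$, and define $U_k=\sum_{j\ge0}n_{jk}\cA^jv$. Then $U_{-k}=U_k$ and
\begin{equation}\label{chain}
U_k=\delta_{k0}v+\cA(U_{k-1}+U_{k+1}).
\end{equation}
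From $\|\cA\|\le q^p/4$ we obtain
\begin{equation}\label{size}
\|U_0-v\|\le q^{2p},\qquad\|U_k\|\le q^{pk}\quad(k\ge1).
\end{equation}
Since $(2\cos\vartheta)^j=\sum_kn_{jk}\cos k\vartheta$, we have $(\cI-2z\cA)^{-1}v=\sum_{k\in\mathbb Z}\Ch_{|k|}(z)U_k$ for $z\in[-1,1]$. Using this with $z=G(-s)$ in (\ref{interp}), and integrating, we arrive at the exact formula
\begin{equation}\label{exact}
I(\cL)v=\sum_{i,l}(\cL+\sigma_{il})^{-1}\sum_{k\in\mathbb Z}\mu_{|k|il}\,U_{|k|}.
\end{equation}
By Proposition \ref{P2}, an error in $U_k$ enters (\ref{exact}) multiplied by about $q^{pk}$. It remains to solve (\ref{chain}) with this graded accuracy.

\subsection{The inner solves}

For $\sigma\ge0$ set $\|x\|_\sigma=\|(\cP+\sigma)^{1/2}x\|$. We have
\[
\cL+\sigma=(\cP+\sigma)^{1/2}(\cI+\gamma\,\cC_\sigma)(\cP+\sigma)^{1/2},
\]
where $\cC_\sigma$ is obtained by multiplying $\cC$ on both sides by $\cP^{1/2}(\cP+\sigma)^{-1/2}$. Thus $\cC_\sigma$ is a self-adjoint contraction, and applying it costs one query. From any initial guess, $\nu$ steps of the Chebyshev iteration use $\nu$ queries and multiply the error, in the variable $(\cP+\sigma)^{1/2}x$, by $\Ch_\nu(\cC_\sigma)/\Ch_\nu(-1/\gamma)$. They reduce its norm $\|\cdot\|_\sigma$ at least by the factor
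\begin{equation}\label{cheb}
\xi_\nu=1/\sinh(g\nu).
\end{equation}
For $\sigma\ge e^{-R}$ and $c_R=e^{R/2}/a$, we also have
\begin{equation}\label{norms}
\|x\|\le c_R\|x\|_\sigma,\qquad\|(\cL+\sigma)^{-1}x\|_\sigma\le c_R\|x\|.
\end{equation}

\subsection{The sweeps}

We store approximations $\widehat U_k$ of $U_k$, $k\ge0$, and one vector $\widehat Y_{kil}$ for each $k$ and each node. Initially $\widehat U_0=v$ and all the other vectors are zero. The $t$-th sweep, $t=1,2,\dots$, visits the indices $k=t,t-1,\dots,0$, \emph{in decreasing order}. A visit to $k$ consists of three steps.
\begin{enumerate}
\item Set $\widehat V_{k0}=\widehat U_{|k-1|}+\widehat U_{k+1}$.
\item For $i=1,\dots,p$: update each $\widehat Y_{kil}$ by $\nu$ Chebyshev steps for the system $(\cL+\sigma_{il})x=\widehat V_{k,i-1}$, starting from its stored value, and then set $\widehat V_{ki}=\sum_l\omega_{il}\widehat Y_{kil}$.
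\item Set $\widehat U_k=\delta_{k0}v+\widehat V_{kp}$.
\end{enumerate}
Let $\Omega=mpe^R$, which bounds $\sum_l|\omega_{il}|$ by (\ref{pf}). We take the least $\nu$ such that
\begin{equation}\label{nu}
\xi_\nu\le\frac{q^{2p+1}}{10\,c_R^2\,\Omega}.
\end{equation}
For fixed $\Delta$ and $h$, it follows from (\ref{cheb}) that
\begin{equation}\label{nulim}
\lim_{p\to\infty}\frac\nu p=\frac{2\ln(1/q)}g.
\end{equation}

\begin{proposition}\label{P3}
After $t\ge0$ sweeps it holds
\[
\|\widehat U_k-U_k\|\le q^{p(2t+2-k)},\qquad0\le k\le t+1 .
\]
\end{proposition}

\begin{proof}
For $t=0$, and for $k=t+1$, this is (\ref{size}). Define the exact quantities
\[
V_{k0}=U_{|k-1|}+U_{k+1},\quad V_{ki}=\Phi_iV_{k,i-1},\quad Y_{kil}=(\cL+\sigma_{il})^{-1}V_{k,i-1},
\]
so that $U_k=\delta_{k0}v+V_{kp}$. Consider the visit to $k$ in the sweep $t$, and put $d_i=q^{p(2t+1-k)}(q/2)^i$. Below, $\|\cdot\|_\sigma$ refers to $\sigma=\sigma_{il}$. We show, by induction along the steps of the algorithm, that this visit produces
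\begin{equation}\label{ind}
\|\widehat V_{ki}-V_{ki}\|\le2d_i\quad(0\le i\le p),\qquad\|\widehat Y_{kil}-Y_{kil}\|_\sigma\le3c_Rd_{i-1}\quad(1\le i\le p).
\end{equation}
Since $2d_p\le q^{p(2t+2-k)}$, this gives the assertion for $\widehat U_k$.

When the visit begins, $\widehat U_{k+1}$ has its value after $t$ sweeps and, for $k\ge1$, $\widehat U_{k-1}$ has its value after $t-1$ sweeps. Each has an error at most $d_0$, which proves the first bound for $i=0$.

Now let $i\ge1$. The stored vector satisfies
\begin{equation}\label{old}
\|\widehat Y_{kil}^{\rm old}-Y_{kil}\|_\sigma\le3c_Rq^{-2p}d_{i-1}.
\end{equation}
If $k$ has been visited before, this is (\ref{ind}) for the previous sweep. Otherwise $\widehat Y^{\rm old}_{kil}=0$, and either $k=t$ or $(k,t)=(0,1)$. In both cases $\|V_{k0}\|\le3q^{-2p}d_0$ by (\ref{size}), and (\ref{old}) follows from (\ref{Phi}) and (\ref{norms}).

Let $\widetilde Y_l=(\cL+\sigma_{il})^{-1}\widehat V_{k,i-1}$. By (\ref{norms}) we have $\|\widetilde Y_l-Y_{kil}\|_\sigma\le2c_Rd_{i-1}$. The initial error of the inner solve is therefore at most $5c_Rq^{-2p}d_{i-1}$, and by (\ref{nu}) the final one satisfies
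\[
\|\widehat Y_{kil}-\widetilde Y_l\|_\sigma\le\frac{q\,d_{i-1}}{2c_R\Omega}\le c_Rd_{i-1}.
\]
This proves the second bound in (\ref{ind}). Finally,
\[
\widehat V_{ki}-V_{ki}=\Phi_i(\widehat V_{k,i-1}-V_{k,i-1})+\sum_l\omega_{il}(\widehat Y_{kil}-\widetilde Y_l),
\]
and each of the two terms has norm at most $qd_{i-1}/2=d_i$.
\end{proof}

\begin{remark}
The order of the visits is essential in this proof. An error that passes from $k+1$ to $k$ is multiplied by $q^p$, but its weight in (\ref{exact}) is divided by the same amount, so that it has to be treated within the same sweep. An error that passes from $k-1$ to $k$ gains $q^{2p}$ and can wait for the next one.
\end{remark}

\subsection{Asymptotic expression of the global cost}

After $K$ sweeps we insert the vectors $\widehat U_k$, $k\le K$, in (\ref{exact}) and omit the other terms. The $pm$ final systems are solved to the accuracy $\eps^2$ with $\cO(T)$ queries. By Propositions \ref{P2} and \ref{P3} and by (\ref{size}), the error in $I(\cL)v$ is at most
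\begin{equation}\label{panelerr}
c\,e^{\pi^2\Lambda^2}\left((K+1)q^{2pK}+\eps^2\right),
\end{equation}
and the number of queries is $\frac12K(K+3)pm\nu+\cO(T)$.

For the $j$-th term of (\ref{split}) we choose
\[
K=\left\lceil\frac{T_j}{2p\ln(1/q)}\right\rceil,\qquad T_j=\max\{T-\alpha x_j,0\}+\frac{3\pi^2T}{\Delta^2}.
\]
Since $\pi^2\Lambda^2=2\pi^2T/\Delta^2\le T/2$, these terms contribute a total error
\[
\cO\big(T^2e^{-\pi^2T/\Delta^2}\eps+T\eps^{3/2}\big)=o(\eps).
\]

The two remaining terms are cheap. For $I_-$ we use the Gaussian rule with $\lceil T\rceil$ nodes for the positive measure $\chi_-(\ln s)s^{-\alpha}ds$ on $(0,a/4)$. Expanding $(\cL+s)^{-1}$ in powers of $s$, and using $\|\cL^{-1}\|\le1/a$, we see that its error is $\cO(4^{-2T})$. The corresponding systems are solved to the accuracy $\eps^2$ with $\cO(T^2)$ queries in all. If $\ell=T/\alpha$, we omit $I_+$, whose norm is at most $s_+^{-\alpha}/\alpha\le\eps/4$. Otherwise $\|\cL\|\le(1+\eta)\kappa\le s_+/4$, and $\lceil T\rceil$ terms of the expansion of $(\cL+s)^{-1}$ in powers of $\cL$ give $I_+v$ with the error $\cO(4^{-T})$ and $\cO(T)$ queries.

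Thus the error is at most $\eps$ for small $\eps$, and the number of queries is
\[
n=\frac{m\nu}{8p\ln^2(1/q)}\sum_jT_j^2+\cO(T\ell+T^2).
\]
Comparing the sum with an integral gives
\[
\Delta^2\sum_jT_j^2\le J+c_1T^2\ell/\Delta^2+\cO(T^2),
\]
where $c_1$ is an absolute constant. Since $J\ge T^2\ell/3$ and $\ell\to\infty$, we obtain
\[
\limsup_{\eps\to0}\frac nJ\le\left(1+\frac{3c_1}{\Delta^2}\right)\frac{m\nu}{8p\,\Delta^2\ln^2(1/q)}.
\]
Let $p\to\infty$, then $h\to0$, and then $\Delta\to\infty$. By (\ref{nulim}) and (\ref{rate}), the right-hand side tends to $1/(4\pi^2(1-\beta)g)$. Letting the parameters vary slowly enough with $\eps$, we obtain the upper bound in Theorem \ref{main}.

\section{The case of arbitrary algorithms}\label{S5}

In this section we prove that, under the hypotheses of Theorem \ref{main},
\begin{equation}\label{lower}
N(\eps,\kappa)\ge\frac J{4\pi^2(1-\beta)g}-\cO(T^2\ln T).
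\end{equation}
This completes the proof, because $T^2\ln T=o(J)$. From Sections \ref{S2}--\ref{S4} we keep only $\Ch_k$ and the notation in (\ref{kernel}), and the other letters are used with new meanings. Constants now depend only on $\alpha$ and $\gamma$, and $T$ is assumed to be large.

The idea is the following. On the spectral components where $\cP$ is very large, all the shifted systems look alike and converge at the rate $g$. We force the computation to pass through such components, along many different channels, and we count the channels with a determinant.

\subsection{Reduction to linear methods}

Let $\dim\cH<\infty$. A \emph{linear $n$-step method} forms $\mathbf x=(x_1,\dots,x_n)^\top\in\cH^n$ and an output $u$ by
\begin{equation}\label{lin}
\mathbf x=\mathbf b(\cP)v+\Theta(\cP)\,\cC\mathbf x,\qquad u=b_0(\cP)v+\mathbf h(\cP)^\top\cC\mathbf x .
\end{equation}
Here $b_0$, the vectors $\mathbf b,\mathbf h$ and the \emph{strictly lower triangular} $n\times n$ matrix $\Theta$ are arbitrary complex functions on the spectrum of $\cP$. They are allowed to depend on $\cC$.

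\begin{proposition}\label{P4}
Let $n=N(\eps,\kappa)$. For every finite dimensional triple $(\cP,\cC,v)$, with the spectrum of $\cP$ in $[1,\kappa]$ and $\|v\|=1$, there is a linear $n$-step method such that $\|u-\cL^{-\alpha}v\|\le2\eps$.
\end{proposition}

\begin{proof}
On $\cH'=\cH\otimes\mathbb C^{N_0}$ put $\cP'=\cP\otimes I$, $\cC'=\cC\otimes I$ and $v'=v\otimes e_1$. Let $U$ be Haar distributed on the group of the unitary operators that commute with $\cP'$ and fix $v'$. Run on $U\cC'U^*$ an algorithm with $n$ queries for $(\cP',v')$. Let $x_1,\dots,x_n$ be its queries and $x_{n+1}$ its output. With probability at least $1/2$,
\begin{equation}\label{succ}
\|U^*x_{n+1}-(\cL^{-\alpha}v)\otimes e_1\|\le\eps .
\end{equation}

The operator $U$ is a direct sum of independent Haar unitaries on the eigenspaces of $\cP'$, each fixing the component of $v'$, and we may draw it progressively. Let $S_k$ be the smallest $\cP'$-invariant subspace containing $v'$ and the first $k$ queries and answers. After $k$ queries only the restriction of $U^*$ to $S_k$ has been drawn. Given this restriction and the past, $U$ is uniformly distributed among the admissible operators that agree with it. In each eigenspace, take the component of $x_{k+1}$ orthogonal to $S_k$. If it is not zero, the direction of its image under $U^*$ is uniformly distributed in the part of the eigenspace orthogonal to $U^*S_k$. We draw this direction by projecting onto that part a new standard Gaussian vector $\xi_{k+1}\in\cH'$. This determines $U^*x_{k+1}$. To answer the query, we then draw $U$ on the new spectral components of $\cC'U^*x_{k+1}$. By induction, for $k\le n+1$ the vector $U^*x_k$ belongs to the smallest $\cP'$-invariant subspace containing
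\begin{equation}\label{span}
v',\qquad\xi_1,\dots,\xi_k,\qquad\cC'U^*x_1,\dots,\cC'U^*x_{k-1}.
\end{equation}

Let $X\subseteq\mathbb C^{N_0}$ be the smallest subspace such that all the $\xi_k$ lie in $\cH\otimes X$. Its law is unitarily invariant and $\dim X\le(n+1)\dim\cH$. Hence, for large $N_0$, the projection $w$ of $e_1$ onto $X^\perp$ satisfies $\|w\|\ge1/2$ with probability greater than $1/2$. Fix an outcome for which this and (\ref{succ}) both hold. The map $\Pi(x\otimes e)=\langle e,w\rangle x/\|w\|^2$ has norm at most $2$, and
\[
\Pi(x\otimes e_1)=x,\qquad\Pi\xi_k=0,\qquad\Pi\cP'=\cP\Pi,\qquad\Pi\cC'=\cC\Pi .
\]
By (\ref{span}), the vectors $\Pi U^*x_k$ form a linear $n$-step method with output $\Pi U^*x_{n+1}$. Applying $\Pi$ to (\ref{succ}) gives the result.
\end{proof}

\subsection{An operator on a tree}

Set
\[
\ell'=\ell-5\ln T,\qquad s_0=3(1+\eta)e^{\ell'},\qquad m=\lceil T\rceil,\qquad\varsigma=1-1/T .
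\]
Let $u_0,\dots,u_m$ be the Chebyshev extreme points of the interval $[T^{-4},1]/(8s_0)$, so that $1\le1/u_l\le\kappa$. Let $\nu_l$ be the values at $0$ of the associated Lagrange polynomials. Their signs alternate, and therefore
\begin{equation}\label{leb}
\sum_l\nu_l=1,\qquad\|\nu\|_1:=\sum_l|\nu_l|=\Ch_m\left(\frac{T^4+1}{T^4-1}\right)=1+\cO(T^{-2}).
\end{equation}
Put $p_l=|\nu_l|/\|\nu\|_1$. For a word $w=l_k\cdots l_1$ in the letters $0,\dots,m$, let $p_w=p_{l_k}\cdots p_{l_1}$. Let $\cF$ be the space of functions on the words with $\|f\|^2=\sum_wp_w|f(w)|^2<\infty$, and let $\delta\in\cF$ be the indicator of the empty word $\emptyset$. The operator $\cP_0$ multiplies $f(lw)$ by $1/u_l$ and $f(\emptyset)$ by $1/u_0$. Moreover,
\[
(\cC_0f)(w)=\frac\varsigma2\Big(f(w')+\sum_lp_lf(lw)\Big),
\]
where $w'$ is $w$ without its leftmost letter, and the term $f(w')$ is absent for $w=\emptyset$. Since $f\mapsto f(w')$ is an isometry and the sum is its adjoint, $\cC_0$ is self-adjoint with $\|\cC_0\|\le\varsigma$.

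We compute $f_s=(\cI+\gamma\cC_0+s\cP_0^{-1})^{-1}\delta$ for $s>0$. Let $\sigma=\gamma\varsigma/2$. The equation
\[
A=1-\sigma^2\sum_l\frac{p_l}{A+su_l}
\]
has a solution $A=A(s)$ in $[1,1+\eta^2]$ in case (A), and in $[1/2,1]$ in case (S), since its right-hand side maps the respective interval into itself. The numbers $\psi_l=-\sigma/(A+su_l)$ satisfy $\sum_lp_l|\psi_l|^2<1$. Indeed, this sum is at most $(A-1)/A$ in case (A), and $|\psi_l|\le2\sigma<1$ in case (S). Substitution now shows that
\begin{equation}\label{fs}
f_s(l_k\cdots l_1)=\psi_{l_k}\cdots\psi_{l_1}f_s(\emptyset),\qquad f_s(\emptyset)=\frac1{A+su_0}.
\end{equation}
In particular $0<f_s(\emptyset)\le2$, and $f_s(\emptyset)\ge1/(2+\eta^2)$ for $s\le s_0$.

We next look for a combination of the $\psi_l$ that hardly depends on $s$. Consider formal series $\Phi=\sum_w\phi_wX_w$ in noncommuting variables, where $X_w=X_{l_k}\cdots X_{l_1}$, with the norm
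\[
\|\Phi\|_*=\sum_{k\ge0}\Big(\sum_{|w|=k}|\phi_w|^2/p_w\Big)^{1/2}.
\]
The norm of a product of two homogeneous series is the product of their norms, so that the series of finite norm form a Banach algebra. By the Cauchy-Schwarz inequality, the functional $\Phi[f]=\sum_w\phi_wf(w)$ has norm at most $\|\Phi\|_*$ on $\cF$, and the substitution $X_l=\psi_l$ is a homomorphism with $|\Phi(\psi)|\le\|\Phi\|_*$. By (\ref{fs}), $\Phi[f_s]=\Phi(\psi)f_s(\emptyset)$.

Let $\omega_1$ and $\omega_2=1/\omega_1$ be the roots of $\sigma z^2+z+\sigma$, with $|\omega_1|<1$. Since $(\omega_1+\omega_2)/2=-1/(\gamma\varsigma)$, we have $\ln|\omega_2|=g+\cO(1/T)$.

\begin{proposition}\label{P5}
There is a series $Q$ without constant term such that $\|Q\|_*\le q$, where $1\le q=1+\cO(1/T)$, and $|Q(\psi)-\omega_1|\le c\,\eps$ for $0<s\le s_0$.
\end{proposition}

\begin{proof}
Let $M=\sum_lp_lX_l$ and $Y=\sum_l\nu_lX_l$. Then $\|M\|_*=1$ and, by (\ref{leb}), $\|Y-M\|_*^2=\|\nu\|_1^2-1=\cO(T^{-2})$. The series
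\[
Q=M+\sigma^{-1}(Y-M)(1+\sigma M)(M-\omega_2)^{-1}
\]
has no constant term and has norm $1+\cO(1/T)$. Using $A=1+\sigma M(\psi)$ and the equation of $\omega_1,\omega_2$, we find
\[
Q(\psi)-\omega_1=\frac{\sigma+A\,Y(\psi)}{\sigma(M(\psi)-\omega_2)}=\frac1{M(\psi)-\omega_2}\prod_{l=0}^m\frac{su_l}{A+su_l}.
\]
The second equality is the formula for the interpolation error of $u\mapsto1/(A+su)$ at $u=0$. For $s\le s_0$ each factor of the product is at most $1/4$.
\end{proof}

\subsection{The test operators}

Let
\[
d(x)=\frac{T-\alpha x}{2\pi(\pi-\theta)},\qquad r=\Big\lfloor\int_0^{\ell'}d(x)\,dx\Big\rfloor,
\]
so that $m<r=\cO(T^2)$. Define $x_1<\dots<x_r\le\ell'$ by $\int_0^{x_j}d(x)\,dx=j$. Put $\varsigma_j=(-1)^j\varsigma$ in case (A) and $\varsigma_j=0$ in case (S), and set
\[
\lambda_j=e^{x_j},\qquad\zeta_j=\lambda_j(1+\gamma\varsigma_j),\qquad\varphi_j(s)=\frac{\lambda_j^{1/2}}{\zeta_j+s}.
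\]
Since $\Re\zeta_j=\lambda_j\ge1$, we have $\int_0^\infty|\varphi_j|^2s^{-\alpha}ds\le c$. With $\varphi=(\varphi_1,\dots,\varphi_r)^\top$ and the positive measure $d\mu=s^{-\alpha}f_s(\emptyset)\,ds$, define the Gram matrix
\begin{equation}\label{D}
D=\int_0^\infty\overline\varphi\,\varphi^\top d\mu,\qquad\|D\|\le\int_0^\infty\|\varphi\|^2d\mu\le cr .
\end{equation}
Let $K=\lceil T^4\rceil$ and $n=N(\eps,\kappa)$. We may assume $n\le K$, because otherwise (\ref{lower}) is obvious.

\begin{proposition}\label{P6}
There are a nilpotent $n\times n$ matrix $S$ and matrices $E\in\mathbb C^{r\times n}$, $B\in\mathbb C^{n\times r}$ such that
\[
\Big\|ES^kB-\int_0^\infty\big(Q(\psi)/q\big)^k\,\overline\varphi\,\varphi^\top d\mu\Big\|\le T^c\eps,\qquad0\le k\le K.
\]
\end{proposition}

\begin{proof}
\emph{The blocks.} For $1\le i,j\le r$, $0\le k\le K$ and real $|\tau|\le1/(2T)$, consider on $\mathbb Ce\oplus\cF\oplus\mathbb Ce'$ the operators
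\[
\cP=\lambda_j\oplus\cP_0\oplus\lambda_i,\qquad\cC=\big(\varsigma_j\oplus\cC_0\oplus(-\varsigma_i)\big)+\tau(\cV+\cV^*),
\]
where $e,e'$ are unit vectors, $\cV e=\delta$, $\cV f=(Q/q)^k[f]\,e'$ for $f\in\cF$, and $\cV e'=0$. Then $\|\cV\|\le1$ and $\|\cC\|\le1$. Insert
\[
(\cL+s)^{-1}=\cP^{-1/2}(\cI+\gamma\cC+s\cP^{-1})^{-1}\cP^{-1/2}
\]
in (\ref{bala}), and expand in $\tau$. At $\tau=0$ the inverse in the middle has norm at most $1/a$, and the two ends of each term give the factors $\varphi_j(s)$ and $\overline{\varphi_i(s)}$. Hence the coefficient of $\tau^t$ in $\langle\cL^{-\alpha}e,e'\rangle$ has modulus at most $c^t$, and that of $\tau^2$ equals
\begin{equation}\label{true2}
c_\alpha\gamma^2\int_0^\infty\big(Q(\psi)/q\big)^k\,\overline{\varphi_i}\,\varphi_j\,d\mu .
\end{equation}

To obtain finite dimensional blocks, we compress all the operators to the words of length at most $n_0$. The bounds $c^t$ are unchanged. By coercivity, the Galerkin approximations of $f_s$ have norm at most $1/a$ and converge to $f_s$ as $n_0\to\infty$. By dominated convergence we can fix $n_0\ge K$ such that all the coefficients (\ref{true2}) change by at most $\eps$.

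Take the direct sum of the blocks over all $i,j,k$ and over the $K+1$ Chebyshev points $\tau$ of $[-1/(2T),1/(2T)]$. Let $v$ be the normalized sum of their vectors $e$. There are $\cO(T^{12})$ blocks. By Proposition \ref{P4}, there is one method (\ref{lin}) which, applied to $e$ in any of these blocks, approximates $\cL^{-\alpha}e$ with an error at most $T^c\eps$.

\emph{The output of the method.} For fixed $i,j,k$, the output gives a polynomial $\langle u,e'\rangle$ in $\tau$ of degree at most $n$. We compute its coefficient of $\tau^2$. At order zero, $\mathbf x$ is supported on $e$, with the coefficient $\mathbf b_j=(I-\varsigma_j\Theta(\lambda_j))^{-1}\mathbf b(\lambda_j)$. At order one it is supported on $\cF$ and equals $Z\mathbf b_j$, where the matrix valued function $Z$ solves
\begin{equation}\label{Z}
Z=\Theta(\cP_0)(\cC_0Z+\delta I).
\end{equation}
This equation determines $Z$ row by row. To solve it, choose strictly lower triangular matrices $R_0,\dots,R_m$ such that
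\[
R_l=\frac\varsigma2\,\Theta(1/u_l)\Big(I+\sum_{l'}p_{l'}R_{l'}R_l\Big).
\]
They exist, since each subdiagonal of the right-hand side involves only earlier subdiagonals of the unknowns. Define $Z(\emptyset)$ by the triangular system
\[
Z(\emptyset)=\Theta(1/u_0)\Big(I+\frac\varsigma2\sum_lp_lR_lZ(\emptyset)\Big).
\]
Then $Z(l_k\cdots l_1)=R_{l_k}\cdots R_{l_1}Z(\emptyset)$ solves (\ref{Z}). It vanishes on the words of length at least $n$, so that the compression has no effect on it.

The matrix $S=Q(R_0,\dots,R_m)/q$ is strictly lower triangular, and we have $(Q/q)^k[Z]=S^kZ(\emptyset)$. At order two, the component $\mathbf y$ of $\cC\mathbf x$ along $e'$ therefore satisfies $\mathbf y=-\varsigma_i\Theta(\lambda_i)\mathbf y+S^kZ(\emptyset)\mathbf b_j$. The required coefficient is
\begin{equation}\label{alg2}
\mathbf h(\lambda_i)^\top\big(I+\varsigma_i\Theta(\lambda_i)\big)^{-1}\,S^k\,Z(\emptyset)\mathbf b_j .
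\end{equation}
The factor to the left of $S^k$ depends only on $i$, and we take it, divided by $c_\alpha\gamma^2$, as the $i$-th row of $E$. The factor to the right depends only on $j$, and we take it as the $j$-th column of $B$.

\emph{Comparison.} For $|\tau|\le1/(2T)$, the function $\langle\cL^{-\alpha}e,e'\rangle$ differs from its Taylor polynomial of degree $K$ by at most $(c/T)^K\le\eps$. The difference between this polynomial and $\langle u,e'\rangle$ has degree at most $K$, and is bounded by $T^c\eps$ at the Chebyshev points. The Lebesgue constant of these points is $\cO(K)$. Applying Markov's inequality twice, we conclude that (\ref{true2}) and (\ref{alg2}) differ by at most $T^c\eps$, with a larger $c$. Since $r=\cO(T^2)$, the assertion follows.
\end{proof}

\subsection{Asymptotic expression of the lower bound}

We first remove the contribution of $s>s_0$. Let $r'=r-m$, and let $V$ be an $r\times r'$ matrix with orthonormal columns, each column $(v_j)$ satisfying
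\[
\sum_jv_j\lambda_j^{1/2}\zeta_j^t=0,\qquad0\le t<m .
\]
Expanding $1/(\zeta_j+s)$ in powers of $\zeta_j$ gives $\sum_jv_j\varphi_j=\sum_jv_j(-\zeta_j/s)^m\varphi_j$. Since $|\zeta_j|\le s_0/3$, we have $\|\varphi^\top V\|\le\eps\|\varphi\|$ for $s\ge s_0$.

Put $\omega=\omega_1/q$ and $D'=V^*DV$. By Proposition \ref{P5}, the quantity $|(Q(\psi)/q)^k-\omega^k|$ is at most $ck\eps$ for $s\le s_0$, and it is at most $2$ for all $s$. Hence Proposition \ref{P6} and (\ref{D}) give
\begin{equation}\label{seq}
\|V^*ES^kBV-\omega^kD'\|\le T^c\eps
\end{equation}
for $k\le K$. The same holds for $k>K$, because then $S^k=0$ and $|\omega|^k\le\eps$.

Since $\det(I-zS)=1$, the Schur complement formula shows that
\begin{align*}
P(z)&:=\det\big(D'-(1-\omega z)V^*E(I-zS)^{-1}BV\big)\\
&\phantom{:}=\det\begin{pmatrix}I-zS&BV\\(1-\omega z)V^*E&D'\end{pmatrix}.
\end{align*}
Only the first $n$ columns depend on $z$, and they are affine in $z$. Thus $P$ is a polynomial of degree at most $n$. Clearly $P(1/\omega)=\det D'$. On the other hand, multiplying the matrices in (\ref{seq}) by $z^k$ and summing, we obtain $|P(z)|\le(T^c\eps)^{r'}$ on $|z|=\varsigma$, again with a larger $c$. The maximum principle for $P(z)/z^n$ outside this circle yields
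\[
\det D'\le(T^c\eps)^{r'}(\varsigma|\omega|)^{-n}.
\]
Here $-\ln(\varsigma|\omega|)=g+\cO(1/T)$. By the interlacing of eigenvalues and (\ref{D}), we have $\ln\det D'\ge\ln\det D-\cO(T\ln T)$. Taking logarithms, we find
\[
n\big(g+\cO(1/T)\big)\ge\ln\det D+rT-\cO(T^2\ln T).
\]
In the Appendix we show that
\begin{equation}\label{det}
\ln\det D+rT\ge\frac J{4\pi^2(1-\beta)}-\cO(T^2\ln T).
\end{equation}
Since $J=\cO(T^3)$, this proves (\ref{lower}), and hence Theorem \ref{main}.

\section{Conclusions}

We have determined, including the leading constant, how many applications of a regularly accretive operator are needed to compute the action of its negative fractional powers when the real part serves as the preconditioner. For unbounded operators the best error with $n$ applications behaves like
\[
\exp\Big(-(1+o(1))\big(12\pi^2\alpha(1-\beta)g\,n\big)^{1/3}\Big).
\]
A deterministic method based on Gaussian nodes attains this rate. Adaptivity, randomization and the use of the adjoint do not improve its constant.

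The result is asymptotic and refers to exact arithmetic. We have not carried out numerical experiments, and we do not claim that the method is faster than the existing ones at moderate accuracy, where the parameters $\Delta$, $h$ and $p$ would have to be tuned. The lower bound concerns the worst case over spaces of large dimension, and says nothing about a particular differential operator. Finally, Theorem \ref{main} does not cover values of $\kappa$ bounded by a power of $\ln(1/\eps)$.

\appendix

\section{Approximation of $\det D$}

We prove (\ref{det}). Write $\zeta_j=b\,e^{w_j}$, where $b=|1+\gamma\varsigma_j|$ does not depend on $j$, and
\[
w_j=x_j+i\theta_j,\qquad\theta_j=(-1)^j\theta',\qquad0\le\theta'=\theta+\cO(1/T).
\]
With $s=be^y$ we have
\[
\varphi_j(s)=\frac{e^{-i\theta_j/2}e^{-y/2}}{b}\,k_j(y),\qquad k_j(y)=\frac1{2\cosh((w_j-y)/2)}.
\]
For $y\le\ell'+1$ we have $s\le s_0$, so that $f_s(\emptyset)$ is bounded below. Up to a diagonal unitary similarity, $D$ thus dominates a positive constant times the Gram matrix of the $k_j$ for the measure $e^{-\alpha y}dy$ on $(-\infty,\ell'+1)$. By Andr\'eief's identity, the determinant of the latter matrix is
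\[
\frac1{r!}\int|\det(k_j(y_l))|^2\prod_le^{-\alpha y_l}\,dy_1\cdots dy_r,
\]
and by Cauchy's formula
\[
|\det(k_j(y_l))|=\frac{\prod_{j<l}|2\sinh\frac{w_j-w_l}2|\,|2\sinh\frac{y_j-y_l}2|}{\prod_{j,l}|2\cosh\frac{w_j-y_l}2|}.
\]

The points $x_j$ are at least $1/T$ apart. We restrict the integral to the box $x_l\le y_l\le x_l+T^{-6}$ and to its $r!$ disjoint permuted copies. On the box, each of the $\cO(T^4)$ factors has a logarithm that differs by $\cO(T^{-5})$ from its value at $y_l=x_l$. Moreover,
\[
\ln\left|2\sinh\frac{x+i\varphi}2\right|=\frac{|x|}2+H_\varphi(x),\qquad
\ln\left|2\cosh\frac{x+i\varphi}2\right|=\frac{|x|}2+H_{\pi-|\varphi|}(x),
\]
and the terms $|x|/2$ cancel at $y_l=x_l$. Therefore
\begin{equation}\label{sumS}
\ln\det D\ge\sum_j(S_j-\alpha x_j)-\cO(r\ln T),
\end{equation}
where
\[
S_j=\sum_{l\ne j}\big(H_0+H_{\theta_j-\theta_l}\big)(x_j-x_l)-2\sum_lH_{\pi-\theta'}(x_j-x_l).
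\]

We now replace the sums by integrals. For $x>0$ it holds $|H_\varphi(x)|\le-H_0(x)$ and $|H_\varphi'(x)|\le H_0'(x)$. Hence $H_\varphi$, cut off to $|x|\ge1/T$, has total variation $\cO(\ln T)$, and the integral of $|H_\varphi|$ over $|x|\le1/T$ is $\cO(T^{-1}\ln T)$. The counting function of the points $x_l$ with $l$ of a given parity differs by $\cO(1)$ from $\frac12\int_0^xd$. Integrating by parts, we see that the sum of $H_\varphi(x_j-x_l)$ over such indices $l\ne j$ equals
\[
\frac12\int_0^{\ell'}H_\varphi(x_j-x)\,d(x)\,dx+\cO(\ln T)=\frac12\,d(x_j)\widehat H(\varphi)+\cO(\epsilon_j),
\]
where $\epsilon_j=\ln T+Te^{-x_j}+Te^{x_j-\ell'}$. In the last step we used that $H_\varphi$ decays exponentially, $d=\cO(T)$ and $d'=\cO(1)$. The diagonal term $H_{\pi-\theta'}(0)$ is bounded. By (\ref{kernel}),
\[
\frac32\widehat H(0)+\frac12\widehat H(2\theta')-2\widehat H(\pi-\theta')=-\pi(\pi-\theta'),
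\]
and consequently
\[
S_j=-\pi(\pi-\theta)\,d(x_j)+\cO(\epsilon_j)=-\frac{T-\alpha x_j}2+\cO(\epsilon_j).
\]
Since $\sum_j\epsilon_j=\cO(T^2\ln T)$, inequality (\ref{sumS}) gives
\begin{align*}
\ln\det D+rT&\ge\frac12\sum_j(T-\alpha x_j)-\cO(T^2\ln T)\\
&=\frac1{4\pi(\pi-\theta)}\int_0^{\ell'}(T-\alpha x)^2dx-\cO(T^2\ln T).
\end{align*}
The last integral differs from $J$ by at most $5T^2\ln T$, and (\ref{det}) follows.

\begin{thebibliography}{99}

\bibitem{AN} L. Aceto and P. Novati, Rational approximations to fractional powers of self-adjoint positive operators, Numer. Math. 143 (2019), 1--16.

\bibitem{BN} A. Bakshi and S. Narayanan, Krylov methods are (nearly) optimal for low-rank approximation, arXiv:2304.03191.

\bibitem{Bala} A.V. Balakrishnan, Fractional powers of closed operators and the semigroups generated by them, Pacific J. Math. 10 (1960), 419--437.

\bibitem{BR} B. Beckermann and L. Reichel, Error estimates and evaluation of matrix functions via the Faber transform, SIAM J. Numer. Anal. 47 (2009), 3849--3883.

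\bibitem{survey} K. Bergermann, M. Fasi, S. Gaudreault, X. Liu, K. Lund, S. Pozza and M. Schweitzer, Computing the action of matrix functions, arXiv:2612.30958.

\bibitem{BLP} A. Bonito, W. Lei and J.E. Pasciak, On sinc quadrature approximations of fractional powers of regularly accretive operators, J. Numer. Math. 27 (2019), 57--68.

\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599.

\bibitem{CD} M. Crouzeix and B. Delyon, Some estimates for analytic functions of strip or sectorial operators, Arch. Math. 81 (2003), 559--566.

\bibitem{DN} E. Denich and P. Novati, A Gaussian method for the operator square root, arXiv:2202.01622.

\bibitem{DEM} M. Derezi\'nski, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

\bibitem{FRST} A. Frommer, G. Ramirez-Hidalgo, M. Schweitzer and M. Tsolakis, Polynomial preconditioning for the action of the matrix square root and inverse square root, arXiv:2401.06684.

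\bibitem{Gonchar} A.A. Gonchar, On the speed of rational approximation of some analytic functions, Math. USSR Sb. 34 (1978), 131--145.

\bibitem{HHT} N. Hale, N.J. Higham and L.N. Trefethen, Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals, SIAM J. Numer. Anal. 46 (2008), 2505--2523.

\bibitem{HLMMV} S. Harizanov, R. Lazarov, P. Marinov, S. Margenov and Y. Vutov, Optimal solvers for linear systems with fractional powers of sparse SPD matrices, arXiv:1612.04846.

\bibitem{HHuT} A. Herremans, D. Huybrechs and L.N. Trefethen, Resolution of singularities by rational functions, arXiv:2302.02743.

\bibitem{Jeg} B. Jegerlehner, Krylov space solvers for shifted linear systems, arXiv:hep-lat/9612014.

\bibitem{Kato} T. Kato, Fractional powers of dissipative operators, J. Math. Soc. Japan 13 (1961), 246--274.

\bibitem{KatoBook} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.

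\bibitem{NY} A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{Nisan} N. Nisan, Lower bounds for non-commutative computation, Proc. 23rd ACM Symposium on Theory of Computing (1991), 410--418.

\bibitem{RH} G. Ramirez-Hidalgo, An integral-based framework for preconditioning $f(A)b$, arXiv:2608.01003.

\bibitem{SS} V. Simoncini and D.B. Szyld, Theory of inexact Krylov subspace methods and applications to scientific computing, SIAM J. Sci. Comput. 25 (2003), 454--477.

\bibitem{Stahl} H. Stahl, Best uniform rational approximation of $x^\alpha$ on $[0,1]$, Acta Math. 190 (2003), 241--306.

\bibitem{VBG} J. Van Deun, A. Bultheel and P. Gonz\'alez Vera, On computing rational Gauss-Chebyshev quadrature formulas, Math. Comp. 75 (2006), 307--326.

\bibitem{Widlund} O. Widlund, A Lanczos method for a class of nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 15 (1978), 801--812.

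\bibitem{XXYZ} S. Xiang, J. Xiang, S. Yang and Y. Zhong, Lightning plus polynomial approximation: optimal root-exponential convergence for singular functions in corner domains, arXiv:2605.30796.

\end{thebibliography}

\end{document}
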